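\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[UKenglish]{babel}
\usepackage[hmargin=2.5cm,bmargin=2.5cm,tmargin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\argument}{\mathord{\,\cdot\,}}
\newcommand{\dx}{\;\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\modulus}[1]{\left\lvert #1 \right\rvert}
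\newcommand{\duality}[2]{\langle #1 , #2\rangle}
\newcommand{\normM}[1]{\norm{#1}_{\calM}}
\newcommand{\normW}[1]{\norm{#1}_{\mathrm w}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{remarks}[definition]{Remarks}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[BIBO stability through a single input]{BIBO Stability through a Single Input:
Scope and Limits of Filtered SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system node can fail to be bounded-input bounded-output (BIBO) stable even though
every single-input single-output (SISO) system obtained by fixing an input direction and an
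output functional is BIBO stable. We ask what happens when the fixed direction is
replaced by a BIBO stable filter with one input. We show that the resulting SISO systems
determine $\mathrm C^\infty$-BIBO stability of all nodes with input space $U$ if and only if
the dual of $U$ embeds into an $L^1$-space. If $U$ is a Hilbert space or an $L^p$-space with
$p\ge2$, they even determine the optimal BIBO constant. Long memory is essential: for every
infinite-dimensional $U$, some node that is not BIBO stable passes the test with every
exponentially stable well-posed filter. For $n$ Euclidean inputs and nodes of memory at most
one, we compute the exact worst-case loss for filters of memory $0,1,\dots,n-1$.
For Hilbert input spaces and exponentially stable analytic semigroups, filters of arbitrarily
short memory suffice.
\end{abstract}

\maketitle

\section{Introduction}

For a finite-dimensional linear system
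\[
    \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,
\]
with transfer function $\bG$, bounded-input bounded-output (BIBO) stability can be verified
one channel at a time. It holds as soon as the single-input single-output (SISO) system with
transfer function $y'\bG u_0$ is BIBO stable for every input direction $u_0$ and every output
functional $y'$. Such a reduction is also desirable in infinite dimensions. Schwenninger,
Wierzba, and Zwart~\cite{SWZ} proved that a SISO system node is BIBO stable exactly when its
transfer function is the Laplace transform of a finite measure, whereas this criterion is no
longer necessary for general input and output spaces~\cite[Example~2.2]{AW}.

Arora and Wierzba~\cite{AW} recently examined both halves of the reduction. The output can
always be scalarised~\cite[Theorem~5.1]{AW}. The input cannot, even if the SISO systems have a
common BIBO constant, all spaces are Hilbert spaces, and the semigroup is exponentially stable
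and analytic~\cite[Example~4.2]{AW}. They attribute this to the fact that an input $v(t)u_0$
keeps its direction for all time. One is thus led to look for a scalarisation that lets the
direction move. A time-dependent direction, as used for a different purpose
in~\cite[Lemma~2.3]{APS}, gives up time invariance and hence the transfer function.
We let the direction depend on the frequency instead. In other words, we pass the scalar signal
through a BIBO stable system $\bF$ with values in the input space $U$, which we call a
\emph{filter}:
\[
    \bbC\xrightarrow{\ \bF\ }U\xrightarrow{\ \bG\ }Y\xrightarrow{\ y'\ }\bbC .
\]
This is again a time-invariant SISO system, and we ask:
\begin{center}
    \emph{If $y'\bG\bF$ is BIBO stable for all $y'$ and all filters $\bF$, must the original
    system be BIBO stable?}
\end{center}
To our knowledge, this question has not been considered before. Its answer depends on the
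geometry of $U$ and on how long the filter remembers its input.

\subsection{Contributions}

Throughout, BIBO stability means $\mathrm C^\infty$-BIBO stability. For reflexive output
spaces, this is the same as $L^\infty$-BIBO stability~\cite[Theorem~2.8]{AW}, and all our
counterexamples have scalar output. We obtain three groups of results.
\begin{enumerate}[\upshape (1)]
    \item {\bf The geometry of the input space} (Section~\ref{sec:geometry}).
    The answer is affirmative for all system nodes with input space $U$ if and only if $U'$ is
    isomorphic to a subspace of an $L^1$-space. The least distortion of such an embedding
    equals the worst ratio between the BIBO constant of a node and that of its filtered SISO
    systems (Theorems~\ref{thm:positive} and~\ref{thm:converse}). Thus nothing is lost if $U$ is
    a Hilbert space, a $\mathrm C(K)$-space, or an $L^p$-space with $p\ge2$, while the answer is
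    negative for infinite-dimensional $L^p$-spaces with $p<2$.

    \item {\bf The memory of the filter} (Section~\ref{sec:memory}).
    \begin{enumerate}
        \item For nodes with Euclidean input space $\bbC^n$ and memory at most $1$, and for
        integers $1\le m\le n$, filters of memory at most $m-1$ recover the BIBO constant up to
        the optimal factor $2\Gamma(n+\frac12)/(\sqrt{\pi m}\,\Gamma(n))$
        (Theorem~\ref{thm:exact}).
        \item For every infinite-dimensional $U$, there is a transport system that is not
        BIBO stable, although no filter of finite memory and no exponentially stable well-posed
        filter reveals this (Theorem~\ref{thm:long}). Its semigroup is nilpotent, so the system
        itself has finite memory.
        \item If $U$ is infinite-dimensional and $U'$ embeds into an $L^1$-space, then filters
        with a prescribed rate of decay suffice for all nodes if and only if this rate is not
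        summable (Corollary~\ref{cor:dichotomy}).
    \end{enumerate}

    \item {\bf Analytic semigroups} (Section~\ref{sec:analytic}).
    If $U$ is a Hilbert space and the semigroup is exponentially stable and analytic, then
    filters of arbitrarily short positive memory suffice (Theorem~\ref{thm:analytic}).
\end{enumerate}

The first group rests on the observation that filters measure an absolutely summing norm
(Proposition~\ref{prop:summing}). This brings in the classical duality between summing
operators and subspaces of $L^1$, due to Lindenstrauss and Pe{\l}czy\'nski~\cite{LP} and
Kwapie\'n~\cite{Kwapien}. For $m=1$, the factor in~(2a) is the $1$-summing constant of Euclidean
space, known from Garling and Gordon~\cite{GG}. The random kernels in
Section~\ref{sec:memory} are analysed by Maurey's empirical method~\cite{Pisier}, and
Section~\ref{sec:analytic} uses Rudin's fourth moment estimate for frequencies with distinct
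pairwise sums~\cite{Rudin}.

\subsection{Notation}

Banach spaces are complex, and input spaces are non-zero. We write $U'$ for the dual of $U$,
$\duality{g}{f}=g(f)$ for $g\in U'$ and $f\in U$, and $\calL(U,Y)$ for the bounded operators.
The space $\bbC^n$ carries the Euclidean norm and is identified with its dual by the bilinear
pairing. Further, $\bbR_+=[0,\infty)$ and $\bbC_\alpha=\{s\in\bbC:\re s>\alpha\}$.
For a finite family $(f_j)$ in $U$, or the terms of an unconditionally convergent series, put
\[
    \normW{(f_j)}\coloneqq\sup_{\norm{g}_{U'}\le1}\sum_j\modulus{\duality{g}{f_j}}
    =\sup_{\modulus{b_j}\le1}\Big\lVert\sum_jb_jf_j\Big\rVert .
\]

Let $\calM=\mathrm C_0(\bbR_+)'$ be the space of complex Borel measures on $\bbR_+$ with the
total variation norm, and let $\calL\{h\}$ denote the Laplace transform of $h$. For a scalar
analytic function $H$ on a right half-plane, we set $\normM{H}\coloneqq\norm{h}$ if
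$H=\calL\{h\}$ on some right half-plane with $h\in\calM$, and $\normM{H}\coloneqq\infty$ if there
is no such $h$. Weak$^*$ compactness of balls in $\calM$ gives
\begin{equation}
    \label{eq:lsc}
    \normM{H}\le\liminf_{n\to\infty}\normM{H_n}
    \qquad\text{whenever $H_n\to H$ pointwise on a right half-plane.}
\end{equation}

\subsection{System nodes and filters}

We use the framework of~\cite{Staffans,SWZ,AW}. A \emph{system node}
$\Sigma=\Sigma(A,B,C,\bG)$ on Banach spaces $(U,X,Y)$ consists of the generator $A$ of a
$C_0$-semigroup $\bbT$ on $X$, operators $B\in\calL(U,X_{-1})$ and $C\in\calL(X_1,Y)$, and an
analytic function $\bG:\bbC_{\omega_0}\to\calL(U,Y)$ with
\begin{equation}
    \label{eq:transfer}
    \bG(s)-\bG(z)=C\big[(s-A_{-1})^{-1}-(z-A_{-1})^{-1}\big]B .
\end{equation}
Here $\omega_0$ is the growth bound of $\bbT$, $X_1$ is the domain of $A$, and the index $-1$
refers to extrapolation. Each $u\in\mathrm C_c^\infty((0,\infty);U)$ determines a classical
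solution with initial state zero, whose output we denote by $y_u$. The node is
\emph{BIBO stable} if
\[
    c(\Sigma)\coloneqq\sup\big\{\norm{y_u(t)}_Y:
    t\ge0,\ u\in\mathrm C_c^\infty((0,\infty);U),\ \norm{u}_\infty\le1\big\}
\]
is finite. We abbreviate $y'\Sigma\coloneqq\Sigma(A,B,y'C,y'\bG)$ for $y'\in Y'$.

The following facts are taken from~\cite[Section~3.1]{SWZ}
and~\cite[Section~2 and Theorem~5.1]{AW}. The value of the constant in~(a) is read off from
the convolution formula in~(b).

\begin{theorem}
    \label{thm:known}
    Let $\Sigma$ be a system node.
    \begin{enumerate}[\upshape (a)]
        \item If $U=Y=\bbC$, then $c(\Sigma)=\normM{\bG}$.
        \item If $\bG$ is the Laplace transform of an $\calL(U,Y)$-valued measure $h$ of bounded
        total variation, then $y_u=h*u$ and $c(\Sigma)\le\modulus{h}(\bbR_+)$.
        \item One has $c(\Sigma)=\sup_{\norm{y'}\le1}c(y'\Sigma)$, and this is finite provided
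        that each $c(y'\Sigma)$ is finite.
    \end{enumerate}
\end{theorem}

\begin{definition}
    \label{def:filter}
    Let $\Sigma$ be a system node on $(U,X,Y)$.
    \begin{enumerate}[\upshape (a)]
        \item A \emph{filter} is a BIBO stable system node with input space $\bbC$ and output
        space $U$. We identify it with its transfer function $\bF$ and call its BIBO constant
        $c(\bF)$ its \emph{gain}.
        \item The \emph{filtered SISO systems} of $\Sigma$ are the transfer functions
        $y'\bG\bF$, where $y'\in Y'$ and $\bF$ is a filter. In accordance with
        Theorem~\ref{thm:known}(a), such a system is called BIBO stable if
        $\normM{y'\bG\bF}<\infty$. We put
        \[
            d(\Sigma)\coloneqq\sup\big\{\normM{y'\bG\bF}:\norm{y'}\le1,\ c(\bF)\le1\big\}.
        \]
        \item A node has \emph{memory at most $\tau\ge0$} if $y_u$ vanishes on
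        $[t+\tau,\infty)$ whenever $u$ vanishes on $[t,\infty)$. We write $d_\tau(\Sigma)$ for
        the supremum in~(b) taken over filters of memory at most $\tau$.
    \end{enumerate}
\end{definition}

\begin{lemma}
    \label{lem:filters}
    Up to analytic continuation, the filters are exactly the functions
    $\bF(s)=Q(e^{-s\argument})$ on $\bbC_0$ with $Q\in\calL(\mathrm C_0(\bbR_+),U)$.
    Moreover, $c(\bF)=\norm{Q}$.
\end{lemma}

\begin{proof}
    Given $Q$, take the right shift on $X=L^2(\bbR_+)$, $B=\delta_0$, and let $C$ be the
    restriction of $Q$ to $X_1=H_0^1(\bbR_+)$. Since $(s-A_{-1})^{-1}B=e^{-s\argument}$, the
    function $\bF$ satisfies~\eqref{eq:transfer}. As $g\bF=\calL\{Q'g\}$ for $g\in U'$,
    Theorem~\ref{thm:known} gives $c(\bF)=\norm{Q}$.

    Conversely, for a filter $\bF$ the same theorem gives $R\in\calL(U',\calM)$ with
    $g\bF=\calL\{Rg\}$. Thus $R'(e^{-s\argument})=\bF(s)\in U$ on a right half-plane. These
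    exponentials span a dense subspace of $\mathrm C_0(\bbR_+)$, so $R'$ restricts to the
    required operator $Q$.
\end{proof}

Hence the filters form a Banach space under the gain, and convergence in this space implies
pointwise convergence on $\bbC_0$. A filter has memory at most $\tau$ if and only if all measures
$Q'g$ are supported in $[0,\tau]$. In particular, the filters of memory zero are the constant
directions, and $d_0(\Sigma)$ is the uniform SISO constant studied in~\cite[Section~4]{AW}.
We measure the decay of a filter by
\[
    \gamma_j(\bF)\coloneqq\sup_{\norm{g}_{U'}\le1}\modulus{Q'g}\big([j,j+1)\big)\le c(\bF)
    \qquad(j\in\bbN_0).
\]
The basic examples are the \emph{delay lines} $\bF(s)=\sum_je^{-r_js}f_j$ with distinct delays
$r_j\ge0$, where $\sum_jf_j$ is finite or converges unconditionally. Their gain is
$\normW{(f_j)}$, and $\gamma_j(\bF)=\norm{f_j}$ if $r_j=j$ for all $j$.

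We shall use the uniform boundedness principle in the following form.

\begin{lemma}
    \label{lem:ubp}
    Let $Z$ be a Banach space and let $p:Z\to[0,\infty]$ be lower semicontinuous, subadditive,
    and absolutely homogeneous. If $(z_n)$ is bounded in $Z$ and $\sup_np(z_n)=\infty$, then
    $p(\sum_nb_nz_n)=\infty$ for some $b$ in the unit ball of $\ell^1$.
\end{lemma}

\begin{proof}
    Otherwise $b\mapsto p(\sum_nb_nz_n)$ is a finite lower semicontinuous seminorm on $\ell^1$.
    By Baire's theorem it is bounded on the unit vectors, a contradiction.
\end{proof}

\section{Filtered SISO systems and the geometry of the input space}
\label{sec:geometry}

For a Banach space $U$, let $\kappa(U)\in[1,\infty]$ be the infimum of all $\kappa\ge1$ for which
there are a measure $\mu$ and a linear map $R:U'\to L^1(\mu)$ with
\begin{equation}
    \label{eq:embedding}
    \kappa^{-1}\norm{g}\le\norm{Rg}\le\norm{g}\qquad\text{for all }g\in U'.
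\end{equation}
Thus $\kappa(U)<\infty$ means that $U'$ is isomorphic to a subspace of an $L^1$-space. The duals
of $\mathrm C(K)$ and $L^\infty$ are $L^1$-spaces, and for $1<q\le2$ every $L^q$-space embeds
isometrically into an $L^1$-space by means of rotation-invariant $q$-stable random variables;
cf.~\cite{LP}. Hence $\kappa(U)=1$ for Hilbert spaces, for $\mathrm C(K)$, and for $L^p$ with
$2\le p\le\infty$. On the other hand, $\kappa(U)=\infty$ for infinite-dimensional $L^p$-spaces
with $1\le p<2$, because $L^1$-spaces have cotype~$2$ and $U'$ does
not~\cite[Chapter~11]{DJT}.

\begin{theorem}
    \label{thm:positive}
    Let $\Sigma$ be a system node with $\kappa(U)<\infty$, and let $(w_j)_{j\ge0}$ be positive
    numbers with $\sum_jw_j=\infty$. The following are equivalent:
    \begin{enumerate}[\upshape (i)]
        \item $\Sigma$ is BIBO stable.
        \item Every filtered SISO system of $\Sigma$ is BIBO stable.
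        \item The function $s\mapsto y'\bG(s)\sum_{j\ge0}e^{-js}f_j$ is the Laplace transform of
        a finite measure for every $y'\in Y'$ and every unconditionally convergent series
        $\sum_jf_j$ in $U$ with $\norm{f_j}\le w_j$ for all $j$.
    \end{enumerate}
    Moreover,
    \begin{equation}
        \label{eq:constants}
        d(\Sigma)\le c(\Sigma)\le\kappa(U)\,d(\Sigma).
    \end{equation}
\end{theorem}

The proof has two ingredients. For scalar output, $d_0(\Sigma)$ is the norm of the map that sends
an input direction to its impulse response in $\calM$. We first show that $d(\Sigma)$ is the
absolutely summing norm of the same map.

\begin{proposition}
    \label{prop:summing}
    Let $\Sigma$ be a system node with arbitrary $U$ and $Y=\bbC$. Then
    \begin{equation}
        \label{eq:summing}
        d(\Sigma)=\sup\Big\{\sum_{i=1}^m\normM{\bG f_i}:
        m\in\bbN,\ \normW{(f_i)_{i=1}^m}\le1\Big\}\le c(\Sigma).
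    \end{equation}
    If $w_j>0$ and $\sum_jw_j=\infty$, then the supremum that defines $d(\Sigma)$ may be
    restricted to finite delay lines $\sum_je^{-js}f_j$ with $\norm{f_j}\le w_j$.
\end{proposition}

\begin{proof}
    Denote the supremum in~\eqref{eq:summing} by $\pi_1$.

    \emph{Step 1}: We show $d(\Sigma)\le\pi_1$. Let $\bF$ be a filter with $\norm{Q}\le1$. For
    $N\in\bbN$ and $0\le j\le N^2$, let $\varphi_j(t)=\max\{0,1-\modulus{Nt-j}\}$. Since
    $\sum_j\varphi_j\le1$, we have $\normW{(Q\varphi_j)}\le1$. Therefore
    $\bF_N(s)\coloneqq\sum_je^{-js/N}Q\varphi_j$ satisfies $\normM{\bG\bF_N}\le\pi_1$. For
    $s\in\bbC_0$, the interpolants $\sum_je^{-js/N}\varphi_j$ converge uniformly to
    $e^{-s\argument}$, so $\bF_N(s)\to\bF(s)$. Now apply~\eqref{eq:lsc}.

    \emph{Step 2}: We approach $\pi_1$ by delay lines of the stated kind. If
    $\normM{\bG f}=\infty$ for some $f$, a small multiple of the constant filter $f$ will do.
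    Otherwise, let $\normW{(f_i)_{i=1}^m}\le1$ and $\bG f_i=\calL\{h_i\}$. Given $N\in\bbN$, some
    residue class modulo $N$ carries an infinite part of $\sum_jw_j$. Within this class, choose
    disjoint finite sets $J_1,\dots,J_m$ and numbers $0\le t_j\le w_j$ with
    $\sum_{j\in J_i}t_j=1$ for each $i$. The delay line
    \[
        \bF(s)\coloneqq\sum_{i=1}^m\sum_{j\in J_i}e^{-js}t_jf_i
    \]
    has gain $\normW{(f_i)}\le1$, and $\norm{t_jf_i}\le w_j$. Furthermore, $\bG\bF$ is the Laplace
    transform of $\sum_i\sum_{j\in J_i}t_j\delta_j*h_i$. The intervals $[j,j+N)$ that occur here
    are disjoint, whence
    \[
        \normM{\bG\bF}\ge\sum_{i=1}^m\Big(\norm{h_i}-2\modulus{h_i}\big([N,\infty)\big)\Big).
    \]
    The right-hand side tends to $\sum_i\norm{h_i}$ as $N\to\infty$.

    \emph{Step 3}: Suppose that $c(\Sigma)<\infty$. By Theorem~\ref{thm:known}(a), each
    $\normM{\bG f}$ is finite. Take $f_i$ and $h_i$ as in Step~2. For scalar test functions $v_i$
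    with $\norm{v_i}_\infty\le1$, the input $\sum_iv_if_i$ is bounded by one, so
    $\modulus{\sum_i(h_i*v_i)(t)}\le c(\Sigma)$. Taking the supremum over the $v_i$ and letting
    $t\to\infty$ yields $\pi_1\le c(\Sigma)$.
\end{proof}

The second ingredient is a version of the classical description of the subspaces of
$L^1$~\cite{LP,Kwapien}. We include a proof because we need the exact constant. For a finite
family $(g_i)$ in $U'$, put
\[
    \sigma\big((g_i)\big)\coloneqq
    \sup\Big\{\sum_{i,j}\modulus{\duality{g_i}{f_j}}:(f_j)\text{ finite},\ \normW{(f_j)}\le1\Big\}.
\]

\begin{lemma}
    \label{lem:L1}
    The number $\kappa(U)$ is the supremum of $\sum_i\norm{g_i}/\sigma((g_i))$ over all finite
    families of non-zero elements of $U'$.
\end{lemma}

\begin{proof}
    Call this supremum $\kappa_0$. Let $R$ satisfy~\eqref{eq:embedding}, and fix $(g_i)$ and
    $\varepsilon>0$. Choose finitely many disjoint measurable sets $\Omega_j$ such that the
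    functionals $\xi_j(g)\coloneqq\int_{\Omega_j}Rg\dx\mu$ satisfy
    $\sum_i\norm{Rg_i}\le\sum_{i,j}\modulus{\xi_j(g_i)}+\varepsilon$. We have
    $\lVert\sum_jb_j\xi_j\rVert_{U''}\le1$ whenever $\modulus{b_j}\le1$. The principle of local
    reflexivity~\cite[Chapter~8]{DJT} provides $f_j\in U$ with $\duality{g_i}{f_j}=\xi_j(g_i)$
    and $\normW{(f_j)}\le1+\varepsilon$. Hence
    $\kappa^{-1}\sum_i\norm{g_i}\le(1+\varepsilon)\sigma((g_i))+\varepsilon$, and so
    $\kappa_0\le\kappa(U)$.

    Conversely, let $\kappa_0<\infty$. The seminorms $p(g)=\sum_j\modulus{\duality{g}{f_j}}$ with
    $(f_j)$ finite and $\normW{(f_j)}\le1$ form a convex set. Given a finite set $S$ of unit
    vectors in $U'$ and $\varepsilon>0$, one of them exceeds $\kappa_0^{-1}-\varepsilon$
    everywhere on $S$. If not, separation in $\bbR^S$ would give a probability vector
    $(t_g)_{g\in S}$ with $\sum_gt_gp(g)\le\kappa_0^{-1}-\varepsilon$ for all $p$, and the family
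    $(t_gg)$ would contradict the definition of $\kappa_0$. We thus obtain contractions
    $R_{S,\varepsilon}:U'\to\ell^1$ with $\norm{R_{S,\varepsilon}g}>\kappa_0^{-1}-\varepsilon$ on
    $S$. Along an ultrafilter that refines the natural order on the pairs $(S,\varepsilon)$, they
    induce a map into an ultrapower of $\ell^1$ which satisfies~\eqref{eq:embedding} with
    $\kappa=\kappa_0$. Such an ultrapower is an $L^1$-space~\cite[Chapter~8]{DJT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
    By Theorem~\ref{thm:known}(c) we may assume that $Y=\bbC$. The first inequality
    in~\eqref{eq:constants} is part of Proposition~\ref{prop:summing}. For the second, let
    $d(\Sigma)<\infty$ and write $\bG f=\calL\{h_f\}$. Since $\norm{h_f}\le d(\Sigma)\norm{f}$,
    the formula $\duality{h(E)}{f}\coloneqq h_f(E)$ defines $h(E)\in U'$ for every Borel set $E$.
    For finitely many disjoint sets $E_i$ and $\normW{(f_j)}\le1$,
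    Proposition~\ref{prop:summing} gives
    \[
        \sum_{i,j}\modulus{\duality{h(E_i)}{f_j}}\le\sum_j\norm{h_{f_j}}\le d(\Sigma).
    \]
    Thus $\sum_i\norm{h(E_i)}\le\kappa(U)d(\Sigma)$ by Lemma~\ref{lem:L1}. Being weak$^*$
    countably additive and of bounded variation, $h$ is countably additive in norm. As
    $\bG=\calL\{h\}$, Theorem~\ref{thm:known}(b) completes the proof of~\eqref{eq:constants}.

    Now (i) implies (ii) by~\eqref{eq:constants}, and (ii) clearly implies~(iii). If (i) fails,
    then $d(\Sigma)=\infty$. Proposition~\ref{prop:summing} yields finite delay lines
    $\bF_n(s)=\sum_je^{-js}f_{n,j}$ with $c(\bF_n)\le1$, $\norm{f_{n,j}}\le w_j$, and
    $\sup_n\normM{\bG\bF_n}=\infty$. By~\eqref{eq:lsc} and Lemma~\ref{lem:ubp}, some
    $\bF=\sum_nb_n\bF_n$ with $\norm{b}_1\le1$ satisfies $\normM{\bG\bF}=\infty$. Its coefficients
    $f_j=\sum_nb_nf_{n,j}$ obey $\norm{f_j}\le w_j$. The series $\sum_jf_j$ converges
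    unconditionally, because $(f_j)$ is a limit of finitely supported sequences with respect to
    $\normW{\argument}$. So (iii) fails.
\end{proof}

\begin{remarks}
    \label{rem:positive}
    (a) Theorem~\ref{thm:positive} identifies what the derived SISO systems of~\cite{AW} miss.
    If $\kappa(U)<\infty$, then $\Sigma$ is BIBO stable if and only if connecting it in series
    preserves their stability. By this we mean that all $y'\bG\bG_1v$ are BIBO stable whenever
    $\bG_1$ belongs to a node with output space $U$ for which all $g\bG_1v$ are BIBO stable.
    Indeed, by Theorem~\ref{thm:known}(c), the functions $\bG_1v$ that arise in this way are
    exactly the filters.

    (b) The number $d(\Sigma)$ can be computed from exponentially stable filters with
    finite-dimensional state space. To see this, replace each $\delta_j$ in a finite delay line
    by linear combinations of decaying exponentials that lie in the unit ball of $L^1(\bbR_+)$
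    and converge weak$^*$ to $\delta_j$. This does not increase the gain, and~\eqref{eq:lsc}
    applies.
\end{remarks}

All our counterexamples come from one family of systems. Its member $B=\id$ appears
in~\cite[Example~3.1]{SW}.

\begin{example}[Transport with distributed control and boundary observation]
    \label{ex:transport}
    For $B\in\calL(U,L^2(0,1))$, let $\Sigma_B$ be the node on $(U,L^2(0,1),\bbC)$ given by
    \[
        \partial_tx(t,\xi)=\partial_\xi x(t,\xi)+(Bu(t))(\xi),\qquad x(t,1)=0,\qquad y(t)=x(t,0).
    \]
    Its semigroup is the nilpotent left shift, its memory is at most $1$, and its transfer
    function is $\bG_B(s)f=\int_0^1e^{-st}(Bf)(t)\dx t$. For a test function $u$, the value
    \[
        y_u(t)=CA^{-1}\Big(\int_0^t\bbT(t-r)B\dot u(r)\dx r-Bu(t)\Big)
    \]
    depends linearly and continuously on $B$. Hence Lemma~\ref{lem:ubp} applies to
    $p(B)=c(\Sigma_B)$.

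    A step function $k:[0,1)\to U'$ defines the finite rank operator
    $B_kf\coloneqq\duality{k(\argument)}{f}$, and we write $\Sigma_k$ for $\Sigma_{B_k}$. Here
    $y_u=k*u$, and $\norm{B_kf}_2^2\le\norm{B_kf}_\infty\norm{B_kf}_1$. Therefore
    \begin{equation}
        \label{eq:step}
        c(\Sigma_k)=\int_0^1\norm{k(t)}\dx t
        \qquad\text{and}\qquad
        \norm{B_k}^2\le\norm{k}_\infty\,d_0(\Sigma_k).
    \end{equation}
\end{example}

These systems show that neither the hypothesis on $U$ nor the constant in
Theorem~\ref{thm:positive} can be improved.

\begin{theorem}
    \label{thm:converse}
    Let $U$ be a Banach space.
    \begin{enumerate}[\upshape (a)]
        \item If $0<\kappa<\kappa(U)$, there is a step function $k$ with values in the unit sphere
        of $U'$ such that $c(\Sigma_k)=1$ and $d(\Sigma_k)<\kappa^{-1}$.
        \item If $\kappa(U)=\infty$, there is a compact operator $B:U\to L^2(0,1)$ such that
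        $d(\Sigma_B)<\infty$ and $\Sigma_B$ is not BIBO stable.
    \end{enumerate}
\end{theorem}

\begin{proof}
    (a) Lemma~\ref{lem:L1} provides non-zero $g_i\in U'$ with $\sum_i\norm{g_i}=1$ and
    $\sigma((g_i))<\kappa^{-1}$. Let $k$ take the values $g_i/\norm{g_i}$ on consecutive intervals
    of lengths $\norm{g_i}$. Then $c(\Sigma_k)=1$ and
    $\norm{B_kf}_1=\sum_i\modulus{\duality{g_i}{f}}$. By Proposition~\ref{prop:summing},
    $d(\Sigma_k)=\sigma((g_i))$.

    (b) By~(a) and~\eqref{eq:step}, there are finite rank operators $B_n$ with
    $c(\Sigma_{B_n})=1$, $d(\Sigma_{B_n})\le n^{-2}$, and $\norm{B_n}\le n^{-1}$.
    Lemma~\ref{lem:ubp} gives $b\in\ell^1$ such that the compact operator $B=\sum_nb_nnB_n$
    satisfies $c(\Sigma_B)=\infty$. On the other hand,
    $d(\Sigma_B)\le\sum_n\modulus{b_n}n^{-1}$ by~\eqref{eq:lsc}.
\end{proof}

\section{The memory of the filter}
\label{sec:memory}

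The filters in Proposition~\ref{prop:summing} excite one direction, wait for the response to die
out, and only then turn to the next. One might expect a faster filter to do equally well by
interleaving the responses. In the worst case it cannot, and the loss can be computed exactly.
Let
\[
    a_n\coloneqq\frac{\sqrt\pi\,\Gamma(n)}{2\,\Gamma(n+\frac12)} .
\]
If $\xi$ is uniformly distributed on the unit sphere of $\bbC^n$, then
$\bbE\modulus{\duality{\xi}{f}}=a_n\norm{f}$ for all $f\in\bbC^n$. For $n\ge2$, this holds because
the squared modulus of a coordinate of $\xi$ has the beta distribution with parameters $1$ and
$n-1$. In particular $a_n\le n^{-1/2}$, and $a_n\sqrt n\to\sqrt\pi/2$.

\begin{theorem}
    \label{thm:exact}
    Let $1\le m\le n$ be integers. Every system node $\Sigma$ with input space $\bbC^n$ and memory
    at most $1$ satisfies
    \[
        c(\Sigma)\le\frac{1}{a_n\sqrt m}\,d_{m-1}(\Sigma).
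    \]
    The constant is optimal, already for the systems $\Sigma_k$ of Example~\ref{ex:transport}.
\end{theorem}

Thus an estimate with a dimension-free constant requires memory proportional to the number of
inputs. Optimality comes from the next lemma, in which a single random kernel is controlled
against all filters at once.

\begin{lemma}
    \label{lem:random}
    For all $m,n\in\bbN$ and $\varepsilon>0$, there is a step function $k$ on $[0,1)$ with values
    in the unit sphere of $\bbC^n$ such that $d_{m-1}(\Sigma_k)\le a_n\sqrt m+\varepsilon$.
\end{lemma}

\begin{proof}
    Choose $K\in\bbN$ such that $\eta\coloneqq K^{-1/2}$ satisfies
    $2n(\sqrt m+1)\eta\le\varepsilon$, and then $N\in\bbN$ such that
    \begin{equation}
        \label{eq:choiceN}
        (4nmN)^Ke^{-N\eta^2/2}<1 .
    \end{equation}
    Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniformly distributed on the unit sphere of
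    $\bbC^n$, and let $\xi_j=0$ for all other integers $j$. For a sequence
    $f=(f_r)_{r=0}^{(m-1)N}$ in $\bbC^n$, put $\norm{f}_2^2=\sum_r\norm{f_r}^2$ and define the
    random seminorm
    \[
        \Phi(f)\coloneqq\frac1N\sum_{j=0}^{mN-1}\Big\lvert\sum_r\duality{\xi_{j-r}}{f_r}\Big\rvert .
    \]

    \emph{Step 1}: We estimate the mean of $\Phi(f)$. By independence and unitary invariance,
    $\sum_r\duality{\xi_{j-r}}{f_r}$ has the same distribution as the first coordinate of
    $\zeta_j\coloneqq\sum_r\norm{f_r}\xi_{j-r}$. The distribution of $\zeta_j$ is unitarily
    invariant, so the mean modulus of this coordinate is $a_n\bbE\norm{\zeta_j}$. Since
    $\sum_j\bbE\norm{\zeta_j}^2=N\norm{f}_2^2$, the Cauchy--Schwarz inequality yields
    \[
        \bbE\,\Phi(f)=\frac{a_n}N\sum_{j=0}^{mN-1}\bbE\norm{\zeta_j}\le a_n\sqrt m\norm{f}_2 .
    \]

    \emph{Step 2}: We make this estimate uniform in $f$. Let $\calA$ be the set of sequences with
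    exactly one non-zero scalar entry, this entry being $\pm1$ or $\pm i$. Let $\calA_K$ consist
    of the arithmetic means of $K$ elements of $\calA$, with repetitions allowed. It has at most
    $(4nmN)^K$ elements. For $f\in\calA_K$ we have $\sum_r\norm{f_r}\le1$, so changing one $\xi_j$
    changes $\Phi(f)$ by at most $2/N$. By the bounded differences inequality~\cite{McDiarmid},
    $\Phi(f)$ exceeds its mean by more than $\eta$ with probability at most $e^{-N\eta^2/2}$. In
    view of~\eqref{eq:choiceN}, we can fix a realisation of $(\xi_j)$ for which
    \[
        \Phi(f)\le a_n\sqrt m\norm{f}_2+\eta\qquad\text{for all }f\in\calA_K .
    \]
    Now let $f\in\conv\calA$. Following Maurey~\cite{Pisier}, let $\tilde f$ be the arithmetic
    mean of $K$ independent $\calA$-valued random variables with expectation $f$. Then
    $\bbE\lVert\tilde f\rVert_2^2\le\norm{f}_2^2+\eta^2$, and Jensen's inequality gives
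    \begin{equation}
        \label{eq:uniform}
        \Phi(f)\le\bbE\,\Phi(\tilde f)\le a_n\sqrt m\norm{f}_2+(\sqrt m+1)\eta .
    \end{equation}

    \emph{Step 3}: Put $k(t)\coloneqq\xi_{\lfloor Nt\rfloor}$. A filter of gain at most $1$ and
    memory at most $m-1$ is the Laplace transform of a $\bbC^n$-valued measure $\nu$ on $[0,m-1]$.
    For $\theta\in[0,1)$ and $0\le r\le(m-1)N$, let
    \[
        f^\theta_r\coloneqq\nu\Big(\Big(\frac{r+\theta-1}N,\frac{r+\theta}N\Big]\Big).
    \]
    These intervals are disjoint and cover $[0,m-1]$. Hence $\lVert f^\theta\rVert_{\mathrm w}\le1$
    and
    \[
        (k*\nu)\Big(\frac{j+\theta}N\Big)=\sum_r\duality{\xi_{j-r}}{f_r^\theta}
        \qquad(j\in\bbN_0).
    \]
    Averaging $\lVert\sum_r\pm f_r^\theta\rVert^2\le1$ over all signs gives
    $\lVert f^\theta\rVert_2\le1$. Testing with the coordinate functionals shows that the moduli
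    of all scalar entries of $f^\theta$ sum to at most $n$, so that
    $f^\theta/(2n)\in\conv\calA$. By~\eqref{eq:uniform},
    \[
        \norm{k*\nu}_1=\int_0^1\Phi(f^\theta)\dx\theta
        \le a_n\sqrt m+2n(\sqrt m+1)\eta\le a_n\sqrt m+\varepsilon . \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    Optimality follows from Lemma~\ref{lem:random} and~\eqref{eq:step}. For the estimate, we may
    assume that $Y=\bbC$ and $d_0(\Sigma)<\infty$. Then $\bG=\calL\{h\}$ for a $\bbC^n$-valued
    measure $h$, which is supported in $[0,1]$ by the assumption on the memory.

    Let $f_0,\dots,f_{m-1}$ be orthonormal and $\frac12<\theta<1$. The delay line
    $m^{-1/2}\sum_je^{-j\theta s}f_j$ has gain $1$ and memory at most $m-1$. The translates of
    $S_\theta\coloneqq\big([0,\theta)\setminus\{1-\theta\}\big)\cup\{1\}$ by the multiples of
    $\theta$ are disjoint. Consequently,
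    \[
        d_{m-1}(\Sigma)\ge\frac1{\sqrt m}\sum_{j=0}^{m-1}
        \Big(\norm{\duality{h}{f_j}}-2\modulus{h}\big([0,1]\setminus S_\theta\big)\Big).
    \]
    As $[0,1]\setminus S_\theta\subseteq(0,1-\theta]\cup[\theta,1)$, the last term vanishes in the
    limit $\theta\uparrow1$. Finally, we average over the images of $(f_j)$ under the unitary
    group. By the polar decomposition of $h$ and Fubini's theorem, each
    $\norm{\duality{h}{f_j}}$ has mean $a_n\modulus{h}([0,1])$. Hence
    $d_{m-1}(\Sigma)\ge a_n\sqrt m\modulus{h}([0,1])\ge a_n\sqrt m\,c(\Sigma)$.
\end{proof}

By Remark~\ref{rem:positive}(b), exponentially stable filters suffice to compute the supremum
$d(\Sigma)$. Nevertheless, when this supremum is infinite, it may happen that no exponentially
stable well-posed filter produces an unstable SISO system.

\begin{theorem}
    \label{thm:long}
    Let $U$ be an infinite-dimensional Banach space. There is a compact operator
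    $B:U\to L^2(0,1)$ such that $\Sigma_B$ is not BIBO stable, whereas $\bG_B\bF$ is BIBO stable
    for every filter $\bF$ with one of the following properties:
    \begin{enumerate}[\upshape (a)]
        \item $\sum_j\gamma_j(\bF)<\infty$;
        \item $\bF$ has a bounded analytic extension to $\bbC_{-\alpha}$ for some $\alpha>0$.
    \end{enumerate}
\end{theorem}

Property~(a) covers all filters of finite memory, and~(b) covers all filters that are
exponentially stable well-posed systems~\cite[Section~4.6]{Staffans}.

\begin{proof}
    Lemma~\ref{lem:random} with $m=2$ gives step functions $k_n$ with values in the unit sphere of
    $\bbC^n$ and $d_1(\Sigma_{k_n})\le2n^{-1/2}$. By Dvoretzky's theorem~\cite{Milman}, there are
    linear maps $S_n:\bbC^n\to U'$ with $\frac12\norm{g}\le\norm{S_ng}\le\norm{g}$. Define
    contractions $P_n:U\to\bbC^n$ by $\duality{g}{P_nf}=\duality{S_ng}{f}$, and put
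    $B_n\coloneqq B_{S_nk_n}=B_{k_n}P_n$. From~\eqref{eq:step} we obtain
    $c(\Sigma_{B_n})\ge\frac12$ and $\norm{B_n}\le\sqrt2\,n^{-1/4}$. Lemma~\ref{lem:ubp} thus
    yields $b\in\ell^1$ such that the compact operator
    \[
        B\coloneqq\sum_nb_nn^{1/4}B_n
    \]
    satisfies $c(\Sigma_B)=\infty$.

    Let $\bF$ be a filter and write $P_n\bF=\calL\{\nu_n\}$, so that
    $\bG_{B_n}\bF=\calL\{k_n*\nu_n\}$. By~\eqref{eq:lsc}, it suffices to prove that
    $\norm{k_n*\nu_n}_1=O(n^{-1/4})$. The restriction of $\nu_n$ to $[j,j+1)$, shifted to the
    origin, defines a filter of memory at most $1$ and gain at most $\gamma_j(\bF)$. Hence
    \begin{equation}
        \label{eq:head}
        \int_0^L\modulus{k_n*\nu_n}\dx t\le2n^{-1/2}\sum_{j<L}\gamma_j(\bF)
        \qquad\text{for all }L\in\bbN .
    \end{equation}
    In case~(a), we let $L\to\infty$. In case~(b), let $M$ be a bound for $\bF$ on
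    $\bbC_{-\alpha}$. The Paley--Wiener theorem and uniqueness of the Laplace transform give
    $\norm{e^{\alpha\argument}(k_n*\nu_n)}_2\le M\norm{e^{\alpha\argument}k_n}_2\le Me^\alpha$.
    Combining~\eqref{eq:head} with the Cauchy--Schwarz inequality on $[L,\infty)$, we arrive at
    \[
        \norm{k_n*\nu_n}_1\le2n^{-1/2}L\,c(\bF)+\frac{Me^{\alpha}}{\sqrt{2\alpha}}\,e^{-\alpha L}.
    \]
    The choice $L=\lceil n^{1/4}\rceil$ finishes the proof.
\end{proof}

For finite-dimensional $U$, constant directions already detect BIBO stability, by
Theorem~\ref{thm:known}. For all other input spaces, we can now answer our question for every
prescribed rate of decay.

\begin{corollary}
    \label{cor:dichotomy}
    Let $U$ be an infinite-dimensional Banach space and let $(w_j)_{j\ge0}$ be positive numbers.
    The following are equivalent:
    \begin{enumerate}[\upshape (i)]
        \item A system node with input space $U$ is BIBO stable whenever $y'\bG\bF$ is BIBO stable
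        for every $y'\in Y'$ and every filter with $\gamma_j(\bF)\le w_j$ for all $j$.
        \item $U'$ is isomorphic to a subspace of an $L^1$-space and $\sum_jw_j=\infty$.
    \end{enumerate}
\end{corollary}

\begin{proof}
    Theorem~\ref{thm:positive} shows that (ii) implies~(i). The two conditions in~(ii) are
    necessary by Theorems~\ref{thm:converse}(b) and~\ref{thm:long}, respectively.
\end{proof}

\section{Short filters for analytic semigroups}
\label{sec:analytic}

The kernels in Lemma~\ref{lem:random} oscillate throughout a whole time interval. For an analytic
semigroup, rapid changes of direction can occur only close to $t=0$. This leaves room to
interleave the responses, provided that the delays are arranged like a very thin Cantor set.

\begin{theorem}
    \label{thm:analytic}
    Let $\Sigma$ be a system node such that $U$ is a Hilbert space and $\bbT$ is exponentially
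    stable and analytic, and let $\tau>0$. Then $\Sigma$ is BIBO stable if and only if $y'\bG\bF$
    is BIBO stable for every $y'\in Y'$ and every filter $\bF$ of memory at most $\tau$.
\end{theorem}

\begin{proof}
    Necessity is contained in Theorem~\ref{thm:positive}. For sufficiency, we may take $Y=\bbC$ by
    Theorem~\ref{thm:known}(c). The filters of memory at most $\tau$ form a closed subspace of the
    space of all filters, so Lemma~\ref{lem:ubp} gives $d_\tau(\Sigma)<\infty$.

    The $U'$-valued function $k(z)\coloneqq C\bbT_{-1}(z)B=CA^{-1}A^2\bbT(z)A_{-1}^{-1}B$ is
    analytic on a sector around $(0,\infty)$. After shrinking the sector, we find $M>0$ with
    \begin{equation}
        \label{eq:kernel}
        \norm{k(z)}\le M\modulus{z}^{-2}\quad\text{on the sector},
        \qquad
        \lVert\dot k(t)\rVert\le Mt^{-3}\quad\text{for }t>0 .
    \end{equation}
    By~\eqref{eq:transfer}, the second derivative of $\bG$ at $s\in\bbC_0$ is
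    $2C(s-A_{-1})^{-3}B=\int_0^\infty t^2e^{-st}k(t)\dx t$. Here $C$ may be taken inside the
    integral because $t^2\bbT_{-1}(t)B$ is bounded in $\calL(U,X_1)$. Hence, for each $f\in U$,
    the measure $h_f$ with $\bG f=\calL\{h_f\}$ has the density $\duality{k(\argument)}{f}$ on
    $(0,\infty)$. Also, $f\mapsto h_f(\{0\})$ is a bounded functional. In view of
    Theorem~\ref{thm:known}(b) and~\eqref{eq:kernel}, we only have to show that $\norm{k}$ is
    integrable near zero.

    For $0<\beta\le\frac12$, put $\beta_1\coloneqq\beta$, $\beta_{l+1}\coloneqq\beta_l^{144}$, and
    $I_l\coloneqq[\beta_l^{36},\beta_l^3]$. We shall prove that
    \begin{equation}
        \label{eq:goal}
        \sum_{l\ge1}\int_{I_l}\norm{k(t)}\dx t<\infty
        \qquad\text{for all sufficiently small }\beta .
    \end{equation}
    This is enough: replacing $\beta$ by $\beta^{12}$ turns $I_l$ into
    $[\beta_{l+1}^3,\beta_l^{36}]$, and the two families together cover $(0,\beta^3]$.

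    \emph{Step 1}: We approximate $k$ from subspaces of small dimension. Choose
    $0<\eta\le\frac14$ such that, for each $t>0$, the closed disc with centre $t$ and radius
    $2\eta t$ lies in the sector. By Cauchy's estimates, the first $q$ terms of the Taylor series
    of $k$ at $t$ approximate $k$ on $[t,(1+\eta)t]$ up to $8Mt^{-2}2^{-q}$. We can cover $I_l$ by
    $O(\log(1/\beta_l))$ such intervals, and some $q=O(\log(1/\beta_l))$ makes the error at
    most~$1$. Let $E_l\subseteq U'$ be the span of all Taylor coefficients used for
    $I_1,\dots,I_l$. These spaces increase with $l$, and
    \[
        \dist(k(t),E_l)\le1\quad(t\in I_l),
        \qquad
        D_l\coloneqq\max\{1,\dim E_l\}=O\big(\log^2(1/\beta_l)\big),
    \]
    with constants independent of $l$ and $\beta$. Put $N_l\coloneqq7D_l^3$. If $\beta$ is small
    enough, then $N_l\le\beta_l^{-1/4}$ for all $l$, $\sum_lN_l\beta_l\le\tau$, and
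    \begin{equation}
        \label{eq:scales}
        n_l\coloneqq N_1\cdots N_l\le\beta_l^{-1/2},
        \qquad
        \rho_l\coloneqq\sum_{p>l}N_p\beta_p\le2\beta_{l+1}^{3/4}=2\beta_l^{108}.
    \end{equation}

    \emph{Step 2}: We construct the filter. Transfer the spaces $E_l$ to $U$ by the Riesz map, put
    $E_0=\{0\}$, and let $(v_{l,j})_j$ be an orthonormal basis of $E_l\ominus E_{l-1}$, indexed by
    integers $1\le j\le D_l$. Fix $L\in\bbN$ and give
    $\Omega\coloneqq\prod_{l\le L}\{0,\dots,N_l-1\}$ the uniform probability measure. For
    $l\le L$, define functions on $\Omega$ by
    \[
        \chi_{l,j}(\omega)\coloneqq\exp\Big(2\pi i\,\frac{(2D_lj^2+j)\,\omega_l}{N_l}\Big),
        \qquad
        f_l\coloneqq\sum_{p\le l}\sum_j\chi_{p,j}v_{p,j},
        \qquad
        r_l(\omega)\coloneqq\sum_{p\le l}\omega_p\beta_p .
    \]
    A sum of two of the numbers $2D_lj^2+j$ is smaller than $N_l$. It determines first $j+j'$, by
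    reduction modulo $2D_l$, then $j^2+j'^2$, and so the pair $\{j,j'\}$. Consequently, the
    $\chi_{l,j}$ are distinct non-trivial characters, and a product of two of them determines its
    factors up to order. Every linear combination $Z$ of them therefore satisfies
    $\bbE\modulus{Z}^4\le2(\bbE\modulus{Z}^2)^2$; cf.~\cite{Rudin}. H\"older's inequality then
    gives $\bbE\modulus{Z}\ge2^{-1/2}(\bbE\modulus{Z}^2)^{1/2}$. For $Z=\duality{g}{f_l}$, the
    number $(\bbE\modulus{Z}^2)^{1/2}$ is the norm of the orthogonal projection of $g$ onto $E_l$.
    Thus
    \begin{equation}
        \label{eq:moments}
        \bbE\modulus{\duality{g}{f_L}}\le\norm{g}\quad(g\in U'),
        \qquad
        \bbE\modulus{\duality{k(t)}{f_l}}\ge2^{-1/2}\big(\norm{k(t)}-1\big)\quad(t\in I_l).
    \end{equation}
    By the first estimate, the delay line $\bF(s)\coloneqq\bbE[e^{-r_Ls}f_L]$ has gain at most
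    $1$, and its memory is at most $\tau$. Extend $k$ by zero to $(-\infty,0]$. The absolutely
    continuous part of the measure with Laplace transform $\bG\bF$ has the density
    \[
        H(x)\coloneqq\bbE\duality{k(x-r_L)}{f_L},
        \qquad\text{so that}\qquad
        \int_0^\infty\modulus{H(x)}\dx x\le d_\tau(\Sigma).
    \]

    \emph{Step 3}: We bound $H$ from below on disjoint windows. By~\eqref{eq:scales}, the function
    $r_l$ takes $n_l$ values, one for each $(\omega_1,\dots,\omega_l)$, and these are at least
    $\beta_l$ apart. Moreover, $0\le r_p-r_l\le\rho_l$ for $l\le p\le L$. For a value $x_0$ of
    $r_l$, we call $x_0+I_l$ a window of level $l$. Windows of the same level are disjoint because
    $\beta_l^3<\beta_l$. Every window of higher level lies in one of the intervals
    $[x_0,x_0+\beta_l^{36})$, because $\rho_l+\beta_{l+1}^3<\beta_l^{36}$. So all windows are
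    disjoint.

    By~\eqref{eq:moments}, $\norm{\bbE[\one_Sf_L]}\le1$ for every $S\subseteq\Omega$. Summation by
    parts therefore yields
    \begin{equation}
        \label{eq:abel}
        \modulus{\bbE\big[\one_{\{r_L\in J\}}\duality{\psi(r_L)}{f_L}\big]}
        \le\sup_J\norm{\psi}+\int_J\lVert\dot\psi(r)\rVert\dx r
    \end{equation}
    for each compact interval $J$ and each $\psi\in\mathrm C^1(J;U')$.

    Let $x=x_0+t$ with $x_0=r_l(\omega)$ and $t\in I_l$, and split the expectation that defines
    $H(x)$ according to the value of $r_l$.
    \begin{itemize}
        \item On $\{r_l>x_0\}$ we have $r_L>x$, and there is no contribution.
        \item The event $\{r_l<x_0\}$ equals $\{r_L\le x_0-\beta_l/2\}$. By~\eqref{eq:kernel}
        and~\eqref{eq:abel} with $\psi(r)=k(x-r)$, it contributes at most $6M\beta_l^{-2}$ in
        modulus.
        \item The event $\{r_l=x_0\}$ equals $\{x_0\le r_L\le x_0+\rho_l\}$, and $\rho_l\le t/2$.
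        By~\eqref{eq:abel} with $\psi(r)=k(x-r)-k(t)$, replacing $k(x-r_L)$ by $k(t)$ causes an
        error of at most $2\rho_l\cdot8Mt^{-3}\le32M$. After this replacement, the contribution is
        $n_l^{-1}\duality{k(t)}{f_l(\omega)}$, since the characters of higher level are
        independent of $r_l$ and have mean zero.
    \end{itemize}
    Altogether,
    \[
        \modulus{H(x_0+t)}\ge n_l^{-1}\modulus{\duality{k(t)}{f_l(\omega)}}-38M\beta_l^{-2}.
    \]
    We integrate over $t\in I_l$ and sum over the $n_l$ values $x_0$ and over $l\le L$.
    Using~\eqref{eq:moments} and $n_l\beta_l^3\beta_l^{-2}\le\beta_l^{1/2}$, we obtain
    \[
        d_\tau(\Sigma)\ge\sum_{l=1}^L
        \Big(2^{-1/2}\int_{I_l}\big(\norm{k(t)}-1\big)\dx t-38M\beta_l^{1/2}\Big).
    \]
    Since $L$ is arbitrary and $\sum_l\beta_l^{1/2}<\infty$, this proves~\eqref{eq:goal}.
\end{proof}

\begin{remarks}
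    (a) Theorem~\ref{thm:analytic} is false for $\tau=0$, by~\cite[Example~4.2]{AW}. The
    instability in that example is therefore invisible to all constant directions, but it is
    exposed by filters of arbitrarily short memory.

    (b) Analyticity cannot be omitted, nor weakened to eventual differentiability, since the
    semigroup in Theorem~\ref{thm:long} is nilpotent. The Hilbert space structure of $U$ enters in
    Step~2. We do not know whether it can be replaced by the assumption $\kappa(U)<\infty$.
\end{remarks}

\end{document}
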